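# An Interpolation Approach to Nonparametric Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that observations from a finite mixture arrive in groups, each group being drawn from a single component. Vandermeulen and Scott proved that, on any measurable space, groups of size $2m-1$ distinguish a mixture of $m$ components from all others with at most $m$ components, and groups of size $2m$ distinguish it from all other finite mixtures. We prove both statements by one argument of a few lines, using only probabilities of rectangles. The same argument gives their bounds for linearly independent and jointly irreducible components, and a binomial identity gives their lower bounds. As an application, we find the exact group size that guarantees determinedness when every $k$ components are linearly independent.

## 1. Introduction

A finite mixture model generates an observation by selecting one of the probability measures $\mu_1,\dots,\mu_m$ at random and sampling from it. When the components are unrestricted, the law of one observation does not reveal them. They can be recovered, however, if each selected component is sampled $n$ times and $n$ is large enough.

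Vandermeulen and Scott [9] found how large $n$ must be. Their main theorem says that a mixture with $m$ components is $(2m-1)$-identifiable and $2m$-determined. Their proof represents the law of a group as a tensor over a Hilbert space.

In this paper we give a direct proof. Given two different mixtures, we choose a component to which the second gives more weight than the first, and we write down a polynomial whose mean detects the excess.

Sections 2 and 3 cover earlier work and definitions, and Section 4 states the results. Section 5 contains the only lemma, and Section 6 the proofs. The entire proof of the main theorem is Section 5.1 together with the first proof in Section 6. Section 7 applies the method to $k$-independent components, and Section 8 compares it with other proofs. No proof relies on a cited result.

## 2. Previous Work

The value $2m-1$ appears in Teicher's work on binomial mixtures [7] and, for finite sample spaces, in the work of Rabani, Schulman and Swamy [6]. Allman, Matias and Rhodes [2] treated linearly independent components using Kruskal's theorem.

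For arbitrary spaces, the proof in [9] first removes shared components by a minimal counterexample argument. It then passes to densities, moves to tensor powers of $L^2$, and proves by induction that the resulting tensors are linearly independent. Determinedness is deduced from identifiability by comparing tensor ranks.

Vandermeulen and Saitenmacher [8] extend these bounds to $k$-independent components, using the same embedding and Kruskal's theorem. Their Lemma 5.2 proves independence of tensor powers by pairing them with a product of dual vectors. That lemma and Lemma 5.3 of [9] are the closest precedents for the product (3) below. More recently, Newman [5] has studied mixing laws on Polish spaces that need not be finite, using isometries and multiplication operators on $L^2$ spaces.

Our ingredients are classical. The product (3) is a Lagrange interpolation polynomial. Bounding the mass of an atom by the mean of a squared polynomial is a standard device in the moment problem [1]. The analogous uniqueness statements for moments on the real line can be found in Wu and Yang [11, Lemma 4]. Lower bounds built from mixtures on two points occur in [6, 9], and Wei and Nguyen [10] solve the underlying linear system explicitly. We use equally spaced nodes, for which the solution consists of binomial coefficients.

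## 3. Problem Setup

Let $(\Omega,\mathcal F)$ be a measurable space and $\mathcal D$ the set of probability measures on it. A *mixture of measures* is a finitely supported probability distribution $\mathscr P$ on $\mathcal D$. Its *components* are the points of its support. We write $\mathscr P(\rho)$ for the weight of $\rho\in\mathcal D$, which is zero unless $\rho$ is a component. A group of $n\ge1$ observations has law

$$V_n(\mathscr P)=\sum_\rho \mathscr P(\rho)\,\rho^{\times n}.$$

The following notions are those of [9].

**Definition 3.1.** A mixture $\mathscr P$ with $m$ components is *$n$-identifiable* if $V_n(\mathscr P')\ne V_n(\mathscr P)$ for every mixture $\mathscr P'\neq\mathscr P$ with at most $m$ components.

**Definition 3.2.** A mixture $\mathscr P$ is *$n$-determined* if $V_n(\mathscr P')\ne V_n(\mathscr P)$ for every mixture $\mathscr P'\neq\mathscr P$.

Both properties persist as $n$ increases, because $V_n(\mathscr P)$ is a marginal of $V_{n+1}(\mathscr P)$.

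## 4. Main Results

The three statements below cover all seven theorems of [9, Section 4]. The first is the main theorem.

**Theorem 4.1** ([9, Theorems 4.1 and 4.3]). *On any measurable space, every mixture with $m$ components is $(2m-1)$-identifiable and $2m$-determined.*

Neither group size can be reduced.

**Theorem 4.2** ([9, Theorems 4.2 and 4.4]). *Suppose $\mathcal F\ne\{\emptyset,\Omega\}$. For each $m\ge2$, some mixture with $m$ components fails to be $(2m-2)$-identifiable. For each $m\ge1$, some mixture with $m$ components fails to be $(2m-1)$-determined.*

Smaller groups suffice under assumptions on the components. Following Blanchard and Scott [3], call $\mu_1,\dots,\mu_m$ *jointly irreducible* if $\sum_i a_i\mu_i\in\mathcal D$ forces $a_i\geq 0$ for every $i$.

**Theorem 4.3** ([9, Theorems 4.5–4.7]). *A mixture with linearly independent components is $3$-identifiable and $4$-determined. A mixture with jointly irreducible components is $2$-determined.*

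## 5. Polynomials of Measures

### 5.1 Detecting Excess Weight

A *polynomial of degree at most $n$* on $\mathcal D$ is a finite linear combination of functions $\rho\mapsto\rho(A_1)\cdots\rho(A_r)$, with $0\le r\le n$ and $A_i\in\mathcal F$. If $V_n(\mathscr P)=V_n(\mathscr P')$, then every such polynomial $h$ satisfies

$$\sum_\rho\mathscr P(\rho)h(\rho)=\sum_\rho\mathscr P'(\rho)h(\rho).\tag{1}$$

To see this, evaluate both laws on the rectangles $A_1\times\dots\times A_r\times\Omega^{n-r}$ and take linear combinations.

Now let $\mathscr P\ne\mathscr P'$ be mixtures with supports $S$ and $S'$. Both have total mass one, so we can fix $\nu\in S'$ with

$$\mathscr P'(\nu)>\mathscr P(\nu).$$

We keep the notation $S,S',\nu$ throughout.

**Lemma 5.1.** *If a polynomial $h$ of degree at most $n$ satisfies*

$$h(\nu)=1,\qquad h=0\ \text{ on } S\setminus\{\nu\},\qquad h\ge0\ \text{ on } S',\tag{2}$$

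*then $V_n(\mathscr P)\neq V_n(\mathscr P')$.*

*Proof.* Equation (1) fails, since

$$\sum_\rho\mathscr P(\rho)h(\rho)=\mathscr P(\nu)<\mathscr P'(\nu)\le\sum_\rho\mathscr P'(\rho)h(\rho).\qquad\square$$

### 5.2 Linear Functionals

This remark is needed only for Theorems 4.3 and 7.1. Let $E$ be the finite-dimensional space of signed measures spanned by $S\cup S'$. The functionals $\rho\mapsto\rho(A)$ have no common zero in $E$ other than $0$, so they span the dual of $E$. A product of $r$ linear functionals on $E$ therefore agrees on $S\cup S'$ with a polynomial of degree at most $r$. We may use it as such in (1) and in Lemma 5.1.

## 6. Proofs of Theorems

*Proof of Theorem 4.1.* Let $|S|=m$ and $\mathscr P'\ne\mathscr P$. For each $\mu\in S\cup S'$ other than $\nu$, choose an event $A_\mu$ with $\mu(A_\mu)\ne\nu(A_\mu)$. For $T\subseteq S\cup S'$, the polynomial

$$h_T(\rho)=\prod_{\mu\in T\setminus\{\nu\}}\frac{\rho(A_\mu)-\mu(A_\mu)}{\nu(A_\mu)-\mu(A_\mu)}\tag{3}$$

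equals $1$ at $\nu$ and $0$ on $T\setminus\{\nu\}$. Hence both $h_S^2$ and $h_{S\cup S'}$ satisfy (2). The first has degree at most $2m$. If $|S'|\le m$, the second has degree at most $2m-1$, because $\nu\in S'$. Lemma 5.1 gives both claims. $\square$

For the lower bounds we use the finite difference identity

$$\sum_{j=0}^N(-1)^j\binom Nj p(j)=0,\tag{4}$$

valid for every real polynomial $p$ of degree less than $N$. It follows by applying the degree-lowering map $p(t)\mapsto p(t)-p(t+1)$ a total of $N$ times and setting $t=0$.

*Proof of Theorem 4.2.* Choose points $x,y$ that are separated by an event, and fix $n\ge1$. The probability measures

$$\rho_j=\frac{j}{n+1}\,\delta_x+\Big(1-\frac{j}{n+1}\Big)\delta_y,\qquad j=0,\dots,n+1,$$

are distinct. Expanding the product shows that, for each event $B\subseteq\Omega^n$, the value $\rho_j^{\times n}(B)$ is a polynomial in $j$ of degree at most $n$. By (4) with $N=n+1$, the mixtures

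$$\mathscr P=2^{-n}\sum_{j\text{ odd}}\binom{n+1}{j}\delta_{\rho_j},\qquad \mathscr P'=2^{-n}\sum_{j\text{ even}}\binom{n+1}{j}\delta_{\rho_j}$$

satisfy $V_n(\mathscr P)=V_n(\mathscr P')$. For $n=2m-2$, each has $m$ components. For $n=2m-1$, they have $m$ and $m+1$ components respectively. $\square$

The polynomials $f^2$, $f_if_j$ and $(f_if_j)^2$ in the next proof already occur in [9], in tensor form.

*Proof of Theorem 4.3.* Write $S=\{\mu_1,\dots,\mu_m\}$. Joint irreducibility implies linear independence: otherwise, adding a suitable multiple of a nontrivial relation $\sum_i a_i\mu_i=0$ to $\mu_1$ would represent $\mu_1$ with a negative coefficient. So $S$ is linearly independent in all three claims.

Suppose that $\mathscr P'\ne\mathscr P$ and $V_n(\mathscr P)=V_n(\mathscr P')$, where $n\ge2$. For a linear functional $f$ on $E$, equation (1) with $h=f^2$ shows that $f$ vanishes on $S$ if and only if it vanishes on $S'$. Thus each of $S$ and $S'$ spans $E$, and $S$ is a basis. Let $f_1,\dots,f_m$ be its coordinate functionals.

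If $\nu=\mu_i$, put $q=f_i$. If $\nu\notin S$, then $\nu$ has two nonzero coordinates $i\neq j$, since proportional probability measures are equal. In that case put $q=f_if_j/\big(f_i(\nu)f_j(\nu)\big)$. Either way, $q$ has degree at most $2$, equals $1$ at $\nu$, and vanishes on $S\setminus\{\nu\}$. In each case below, $h$ satisfies (2) and Lemma 5.1 gives a contradiction.

- If $n=4$, take $h=q^2$.
- If $n=3$ and $|S'|\le m$, then $S'$ is also a basis of $E$. Take $h=qg$, where $g$ is the coordinate functional of $\nu$ in that basis.
- If $n=2$ and $S$ is jointly irreducible, then every $f_i$ is nonnegative on $S'$. Take $h=q$. $\square$

## 7. Determinedness of Mixtures with $k$-Independent Components

Components are *$k$-independent* if every $k$ of them are linearly independent. For $m$ such components, Vandermeulen and Saitenmacher [8, Theorems 4.2 and 4.4] prove $n$-determinedness when $n$ is even and $2m-2\le(k-1)(n-1)$. They give counterexamples when $2m>(k-1)n$. Lemma 5.1 and identity (4) close the gap between these bounds.

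**Theorem 7.1.** *Let $2\le k\le m$ and $n\ge1$.*

*(a) If $m\le(k-1)\lfloor n/2\rfloor$, every mixture with $m$ components that are $k$-independent is $n$-determined.*

*(b) If $m>(k-1)\lfloor n/2\rfloor$, some such mixture on a space of $k$ points is not $n$-determined.*

For example, when $n=4$ and $k=7$, the bound in [8] covers $m\le10$, while the exact range is $m\le12$.

Part (a) adapts the classical argument that $2r$ points in general position in projective $r$-space are cut out by products of two linear forms [4, Lecture 1]. Appendix A of [5] also concerns finite-mixture bounds. We have not examined that appendix and make no claim of priority over it.

*Proof of (a).* Let $\mathscr P'\ne\mathscr P$. Partition $S\setminus\{\nu\}$ into at most $\lfloor n/2\rfloor$ nonempty blocks, each of size at most $k-1$. Call a block *bad* if its span contains $\nu$. We first arrange that no block is bad. If $\nu\in S$, this already holds by $k$-independence.

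Suppose that $\nu\notin S$ and that $B$ is a bad block. Since $m\ge k$, there is another block $C$. Choose $\mu\in B$ with a nonzero coefficient in the expansion of $\nu$ in $B$. If $\nu$ lies in the span of $C\cup\{\mu\}$, its expansion there has at least two nonzero coefficients, so we can choose $\mu'\in C$ with a nonzero coefficient. Otherwise choose any $\mu'\in C$.

Exchange $\mu$ and $\mu'$. The sets $B\cup\{\mu'\}$ and $C\cup\{\mu\}$ have at most $k$ elements each, so expansions in them are unique. Hence neither new block is bad. Repeating the exchange removes all bad blocks.

For each block, now choose a linear functional on $E$ that vanishes on the block and equals $1$ at $\nu$. The square of their product has degree at most $n$ and satisfies (2), so Lemma 5.1 applies. $\square$

*Proof of (b).* Put $d=k-1$ and $s=\lfloor n/2\rfloor$, so that $m\ge sd+1$. By monotonicity we may assume $n=2s+1$. Let $z_i=i-\frac12$ and $Q(t)=\prod_{i=1}^d(z_i-t)$. For integers $j\ge0$, define $\rho_j$ on $\Omega=\{1,\dots,k\}$ by

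$$\rho_j(\{i\})=\frac1k+\frac{1}{2k^2(z_i-j)}\quad(1\le i\le d),\qquad \rho_j(\{k\})=1-\sum_{i=1}^d\rho_j(\{i\}).$$

These are probability measures because $|z_i-j|\ge\frac12$.

We have $Q(j)\rho_j(\{i\})=p_i(j)$ for polynomials $p_1,\dots,p_k$ of degree at most $d$. Their span contains their sum $Q$, and hence each $Q(t)/(z_i-t)$. It therefore consists of all polynomials of degree at most $d$. A relation $\sum_{j\in J}a_j\rho_j=0$ with $|J|=k$ thus gives $\sum_{j\in J}a_jp(j)/Q(j)=0$ for every such polynomial $p$. Choosing $p$ to vanish at all but one point of $J$ shows that each $a_j$ is zero. So the $\rho_j$ are $k$-independent, and in particular distinct.

For $x\in\Omega^n$, the value $Q(j)^n\rho_j^{\times n}(\{x\})=p_{x_1}(j)\cdots p_{x_n}(j)$ is a polynomial in $j$ of degree at most $nd$. With $N=nd+1$, identity (4) gives

$$\sum_{j=0}^Nc_j\,\rho_j^{\times n}=0,\qquad c_j=(-1)^j\binom NjQ(j)^n.$$

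Taking total masses gives $\sum_jc_j=0$. The sign of $Q(j)$ is $(-1)^{\min(j,d)}$ and $n$ is odd. Hence $c_j<0$ exactly for the $sd+1$ indices $j=d+1,d+3,\dots,N$.

Take the two measures $\sum_{c_j<0}|c_j|\delta_{\rho_j}$ and $\sum_{c_j>0}c_j\delta_{\rho_j}$. Add to both a unit mass at each $\rho_j$ with $N<j\le N+m-sd-1$, and divide by their common total mass. This gives two different mixtures with the same $V_n$. The first has exactly $m$ components, and they are $k$-independent. $\square$

## 8. Discussion

We close by identifying the two choices that shorten the proof of Theorem 4.1.

### 8.1 One Event for Each Factor

Each factor of (3) has to separate only two measures, and two different measures differ on some event by definition. This removes the dominating measure, the densities and the Hilbert tensor products used in both [8] and [9]. One could instead reduce the problem to moments on the real line. That route needs a single function whose means separate all the components, followed by a proof of the scalar theorem. The product (3) needs neither step.

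### 8.2 One Component with Excess Weight

The inequality $\mathscr P'(\nu)>\mathscr P(\nu)$ treats a new component and a changed weight in the same way. Shared components need not be cancelled, and the weights need no separate recovery. Determinedness no longer depends on identifiability or on tensor rank. The two bounds come from two ways of making $h$ nonnegative on $S'$: vanishing at its other points costs at most $m-1$ further factors, and squaring costs at most $m$.
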